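# Lagrange Multipliers Are Necessary for Linear Convergence of Penalty-Based Isotropic Evolution Strategies with at Most n − 2 Active Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which constraint handling techniques are compatible with linear convergence of an evolution strategy (ES). We consider $C^2$ problems in dimension $n$ with $m$ active constraints whose gradients are linearly independent. The ES ranks Gaussian samples by the objective function plus an adaptive penalty.

For isotropic ESs and $m\le n-2$, we prove that linear convergence forces the penalty to reproduce the Lagrange multipliers, however the step-size and the penalty are adapted. In a positive fraction of the iterations, and on a fixed fraction of the search distribution, the fitness must equal the Lagrangian up to a constant and a second-order error. When some multiplier is nonzero, this excludes quadratic penalties, logarithmic barriers and the death penalty. For $m\le n-1$ and almost every linear perturbation of the objective, a similar result holds with arbitrary covariance matrices that tend to zero, provided the objective is observed only through the rankings.

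We deduce a converse to the convergence theorem of Atamna, Auger and Hansen. On strictly convex quadratics with $m\le n-2$ linear constraints, their augmented Lagrangian ES converges linearly if and only if its normalized Markov chain is positive Harris-recurrent with a negative mean log step-size change.

### Keywords

Lagrange multipliers, penalty functions, evolution strategies, necessary conditions for linear convergence, Markov chain

## 1. INTRODUCTION

Evolution strategies (ESs), and in particular CMA-ES [14], are standard tools for continuous black-box optimization. Their linear convergence has been proved for several variants on unconstrained problems [7, 13, 19]. With constraints, a designer must choose among penalties, barriers, feasibility rules and augmented Lagrangians, each with many possible adaptation rules. One would like to know which of these choices can retain linear convergence.

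Arnold and Porter [3] observed linear convergence with an adaptive augmented Lagrangian. Atamna, Auger and Hansen [4, 5] related this observation to a Markov chain. They divided both the distance to the optimum and the error in the Lagrange multipliers by the step-size, and showed that stability of the resulting chain gives a common geometric rate for all three quantities. This is a sufficient condition for one algorithm. It leaves open whether another penalty could do without multipliers, and whether the algorithm could converge linearly while its chain is unstable.

In this work, we show that the regime described in [5] is forced. All results concern $C^2$ problems with $m\ge1$ active constraints whose gradients are linearly independent.

- **Theorem 1** treats isotropic ESs on every such problem with $m\le n-2$. Linear convergence requires the fitness to agree with the Lagrangian up to a constant and a second-order error, on a fixed fraction of the search distribution and in a positive fraction of the iterations. The penalty may be any function of the constraint values, and the adaptation rules may even know the optimum.
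- **Theorem 2** allows arbitrary updates of the mean and covariance matrix, as long as the objective is observed only through rankings and the covariance tends to zero. It holds for $m\le n-1$ and almost every linear perturbation of the objective. For convex penalties, it shows that inaccurate multipliers must be compensated by an ill-conditioned search distribution.
- **Theorem 3** treats the algorithm of [5] on strictly convex quadratics with $m\le n-2$ linear constraints. Stability of the chain, together with a negative mean log step-size change, is equivalent to linear convergence. The moment assumptions of [5] are not needed, and linear convergence obeys a zero–one law.

Section 2 reviews penalty methods and earlier work, and Section 3 explains the mechanism on an example. Sections 4 and 5 define the problem and the algorithms. Section 6 states the results, and Section 7 discusses their scope. The proofs are in the appendix.

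### Notations

We write $\|x\|$ for the Euclidean norm, $[x]_i$ for the $i$th coordinate, and $D^-=\max(-D,0)$. The lower density of $T\subset\mathbb N$ is $\liminf_t |T\cap[0,t)|/t$. Probability and expectation given the past $\mathcal F_t$ at iteration $t$ are denoted $\Pr_t$ and $E_t$. The letter $C$ denotes a constant whose value may change. All functions and update rules are assumed measurable.

## 2. PENALTY AND AUGMENTED LAGRANGIAN METHODS

A penalty method handles the constraints $g=(g_1,\dots,g_m)\le0$ by replacing the objective $f$, at iteration $t$, with the fitness

$$h_t(x)=f(x)+P_t(g(x)),\qquad P_t:\mathbb R^m\to\mathbb R\cup\{+\infty\}.\tag{1}$$

The classical penalties [16] have the form

$$P_t(z)=\sum_{i=1}^m\omega_t^i\,\varphi([z]_i),\qquad \omega_t^i>0.\tag{2}$$

The choice $\varphi(s)=\max(s,0)^p$ gives the $\ell_1$ penalty for $p=1$ and the quadratic penalty for $p=2$. The logarithmic barrier is $-\ln(-s)$ for $s<0$, and the death penalty is $0$ for $s\le0$. Both are $+\infty$ elsewhere. The augmented Lagrangian analyzed in [5] corresponds to

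$$P_t(z)=\sum_{i=1}^m\Big(\gamma_t^i[z]_i+\frac{\omega_t^i}{2}[z]_i^2\Big),\qquad\omega_t^i>0.\tag{3}$$

All these penalties are convex. We call $\nabla P_t(g(x))$ the *implied multiplier* at $x$. It is the usual multiplier estimate of penalty and barrier methods [16].

Other techniques, such as feasibility rules [10] and stochastic ranking [17], combine the constraint values with the ranking of $f$ itself. Our framework includes them as the case $P_t\equiv0$.

Earlier analyses of constrained ESs address particular mechanisms. In [1, 9], the authors study ESs that discard infeasible samples on a linear function with one linear constraint, where step-size adaptation can lead to premature convergence. In [11], a merit function and a sufficient decrease condition are used to obtain global convergence.

In [6], the authors note that augmented Lagrangians lose invariance to increasing transformations of $f$, and they connect a weaker invariance with linear convergence. In [12], augmented Lagrangians and adaptive penalties are compared experimentally within CMA-ES. None of these works gives a condition that every linearly convergent penalty method must satisfy.

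## 3. BLIND SELECTION AND LINEAR CONVERGENCE

We first describe the mechanism informally. Let $e_1$ be the first basis vector, and minimize $f(x)=\frac12\|x-e_1\|^2$ subject to $[x]_1\le0$. The optimum is $0$, its multiplier is $1$, and

$$h_t(x)=\underbrace{\tfrac12\|x\|^2+\tfrac12}_{\text{Lagrangian}}+\underbrace{P_t([x]_1)-[x]_1}_{\text{remainder}}.$$

Only the Lagrangian depends on the coordinates $[x]_2,\dots,[x]_n$ along the boundary. When the step-size and the distance to the optimum are of order $\sigma$, it varies by order $\sigma^2$ across the population. If the slope of $P_t$ differs from $1$ by $\delta$, the remainder varies by order $\delta\sigma$. For $\delta\gg\sigma$, the remainder therefore decides nearly every comparison. We call such selection *blind*.

Under blind selection, an isotropic ES takes centered Gaussian steps along the boundary. In dimension at least two the logarithm of the norm is subharmonic, so these steps cannot decrease its expectation, whatever the step-size. Linear convergence should therefore require $\delta=O(\sigma)$ in many iterations. This is the normalization of the multiplier error used in [5].

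A proof must also deal with irregular penalties, curved constraints, and algorithms that alternate between progress towards the boundary and progress along it.

## 4. OPTIMIZATION PROBLEM

We minimize $f:\mathbb R^n\to\mathbb R$ subject to $g(x)\le0$, where $f$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$ and $m\ge1$. We study convergence to a point $x_{\rm opt}$ with multiplier vector $\gamma_{\rm opt}$, assuming only that

$$g(x_{\rm opt})=0,\qquad B:=Dg(x_{\rm opt})\text{ has rank }m,\qquad \nabla f(x_{\rm opt})+B^\top\gamma_{\rm opt}=0.\tag{4}$$

As in [5], all constraints are thus active and satisfy the linear independence constraint qualification. Convexity is not assumed. The Lagrangian with the exact multipliers is

$$L(x)=f(x)+\gamma_{\rm opt}^\top g(x).$$

By (4), there is a constant $\Lambda$ such that $\|\nabla L(x)\|\le\Lambda\|x-x_{\rm opt}\|$ near $x_{\rm opt}$.

## 5. ALGORITHMS

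Algorithm 1 describes what all our algorithms have in common. The population size $\lambda\ge1$ is fixed. The operator Ord returns the order of its arguments, including ties. Two infinite values count as a tie.

**Algorithm 1: ES with an adaptive penalty, iteration $t$**

1. Using the past $\mathcal F_t$, choose a mean $X_t$, an invertible matrix $A_t$ and a penalty $P_t$.
2. Draw $U_{t+1}^1,\dots,U_{t+1}^\lambda$ i.i.d. from $\mathcal N(0,I)$, independently of $\mathcal F_t$.
3. Set $X_{t+1}^0=X_t$ and $X_{t+1}^i=X_t+A_tU_{t+1}^i$ for $i=1,\dots,\lambda$.
4. Compute the ranking $\varsigma_{t+1}={\rm Ord}\big(h_t(X_{t+1}^0),\dots,h_t(X_{t+1}^\lambda)\big)$, with $h_t$ as in (1).

The step-size $\sigma_t$ is the largest singular value of $A_t$. The axis ratio $\rho_t$ is its largest singular value divided by its smallest. We set

$$r_t=\|X_t-x_{\rm opt}\|,\qquad R_t=r_t+\sigma_t.$$

For $\kappa>0$, the event of linear convergence at rate at least $\kappa$ is

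$$\mathcal E(\kappa)=\Big\{\limsup_{t\to\infty}\tfrac1t\ln r_t\le-\kappa\Big\}.$$

### 5.1 Two Classes of Evolution Strategies

*Definition 1.* Algorithm 1 is an **isotropic ES** if $A_t=\sigma_tI$ and

$$X_{t+1}=X_t+\sigma_t\sum_{i=1}^\lambda[c_{t+1}]_i\,U_{t+1}^i.$$

Here $c_{t+1}$ belongs to a fixed finite set $\mathcal C\subset\mathbb R^\lambda$. It is a function of the past, the ranking $\varsigma_{t+1}$ and the constraint values $g(X_{t+1}^i)$.

This includes comma selection with weighted recombination, where $\mathcal C$ contains the permutations of the weight vector. It also includes the $(1+\lambda)$-ES, where $\mathcal C$ contains $0$ and the basis vectors. The choice of $\sigma_t$ and $P_t$ may use all past function values and complete knowledge of the problem.

*Definition 2.* Algorithm 1 is a **rank-based ES** if $(X_t,A_t,P_t)$ is a function of a random seed, the vectors $U_1,\dots,U_t$ and the rankings $\varsigma_1,\dots,\varsigma_t$. This function may depend on $g$ in any way, but not on $f$.

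This includes CMA-ES with any penalty that is adapted from constraint values and rankings.

### 5.2 The Augmented Lagrangian ES

The algorithm of [5], with the step-size rule used in its experiments, is an isotropic ES with penalty (3). Its parameters are weights $w_1,\dots,w_\lambda\ge0$ that sum to one, positive constants $d_\sigma,d_\gamma,k_1,k_2$, and a factor $q>1$. In the notation of [5], $q=\chi^{1/(4d_\omega)}$. Define

$$G(v)=\exp\Big(\frac1{d_\sigma}\Big(\frac{\|v\|}{\|w\|\,E\|\mathcal N(0,I)\|}-1\Big)\Big).$$

**Algorithm 2: the updates of [5]**

1. Set $S_{t+1}=\sum_iw_iU_{t+1}^{i:\lambda}$, where $U_{t+1}^{i:\lambda}$ generated the $i$th best of the $\lambda$ samples.
2. Set $X_{t+1}=X_t+\sigma_tS_{t+1}$ and $\sigma_{t+1}=\sigma_tG(S_{t+1})$.
3. For each $i$, set $\gamma_{t+1}^i=\gamma_t^i+\omega_t^ig_i(X_{t+1})/d_\gamma$.
4. For each $i$, set $\omega_{t+1}^i=q\,\omega_t^i$ if
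$$\omega_t^ig_i(X_{t+1})^2<\frac{k_1}{n}|h_t(X_{t+1})-h_t(X_t)|\quad\text{or}\quad k_2|g_i(X_{t+1})-g_i(X_t)|<|g_i(X_t)|.\tag{5}$$
Otherwise set $\omega_{t+1}^i=q^{-4}\omega_t^i$.

## 6. ANALYSIS

We first define what it means for the fitness to agree with the Lagrangian.

*Definition 3.* Iteration $t$ is **$K$-Lagrangian** if there is $b\in\mathbb R$ such that a candidate solution $x=X_{t+1}^1$ satisfies

$$\Pr\nolimits_t\big(|h_t(x)-L(x)-b|\le K\sigma_tR_t\big)\ge1/K.$$

Since $h_t-L=P_t\circ g-\gamma_{\rm opt}^\top g$, the definition says that the penalty is nearly affine, with slope $\gamma_{\rm opt}$, on a fixed fraction of the search distribution. When $r_t$ and $\sigma_t$ are comparable, the tolerance has order $\sigma_t^2$, while the constraint values vary by order $\sigma_t$ under isotropic sampling. For convex penalties, the definition controls the implied multipliers.

**PROPOSITION 1.** *For every $K$ there are $K'$ and $\bar R>0$, depending only on $K$ and the problem, with the following property. If iteration $t$ is $K$-Lagrangian, $P_t$ is convex and $R_t\le\bar R$, then a candidate solution $x$ satisfies*

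$$\Pr\nolimits_t\big(\nabla P_t(g(x))\text{ exists and }\|\nabla P_t(g(x))-\gamma_{\rm opt}\|\le K'\rho_tR_t\big)\ge1/K'.\tag{6}$$

The proof is in Appendix A.2.

### 6.1 Necessary Conditions for Isotropic Evolution Strategies

The following theorem is our main result.

**THEOREM 1.** *Assume (4) and $m\le n-2$, and consider an isotropic ES with $X_0\ne x_{\rm opt}$. For every $\kappa>0$ there is a constant $K$ such that, almost surely on $\mathcal E(\kappa)$, the set*

$$\{t:\ \text{iteration }t\text{ is }K\text{-Lagrangian and }r_t/K\le\sigma_t\le Kr_t\}$$

*has lower density at least $1/K$. The constant depends only on $\kappa$, $\lambda$, $\mathcal C$ and the problem.*

The proof is in Appendix A.3. It uses the logarithm of a norm that gives a small weight $\eta$ to the directions normal to the constraints. Near the optimum, blind selection decreases this potential by at most $O(\eta)$ per iteration on average, uniformly in the step-size and the penalty. Taking $\eta$ small compared with $\kappa$ shows that selection cannot be blind most of the time.

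The theorem has the following consequences for the penalties of Section 2.

**COROLLARY 1.** *Under the assumptions of Theorem 1, the following holds for every $\kappa>0$, with a suitable $K$, whatever the adaptation rules.*

*(i) For the augmented Lagrangian (3), almost surely on $\mathcal E(\kappa)$, the inequalities*

$$r_t/K\le\sigma_t\le Kr_t,\qquad\|\gamma_t-\gamma_{\rm opt}\|\le K\sigma_t,\qquad\|\omega_t\|\le K$$

*hold together on a set of iterations of lower density at least $1/K$.*

*(ii) For the $\ell_1$ penalty, the same is true of the inequalities $|\omega_t^i-\gamma_{\rm opt}^i|\le Kr_t$, for all $i$ with $\gamma_{\rm opt}^i\ne0$.*

*(iii) If $\gamma_{\rm opt}\ne0$, then $\Pr(\mathcal E(\kappa))=0$ for the power penalties with $p>1$, the logarithmic barrier, the death penalty, and $P_t\equiv0$.*

The proof is in Appendix A.4. Part (ii) shows that an $\ell_1$ penalty can be exact and still prevent linear convergence. Its weights must repeatedly match the nonzero multipliers to within a constant times the current distance to the optimum.

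### 6.2 Necessary Conditions with Covariance Matrix Adaptation

Subharmonicity does not control anisotropic steps. For rank-based ESs, we replace it with a count of the information that the algorithm receives.

**THEOREM 2.** *Let $f$ and $g$ be $C^2$, let $m\le n-1$, and fix a rank-based ES. For Lebesgue-almost every $\theta\in\mathbb R^n$, the following holds when the ES is run on $f_\theta(x)=f(x)-\theta^\top x$.*

*For every pair $(x_{\rm opt},\gamma_{\rm opt})$ satisfying (4) for $f_\theta$, and every $\kappa>0$, there is $K$ such that, almost surely on $\mathcal E(\kappa)\cap\{\sigma_t\to0\}$, the $K$-Lagrangian iterations have lower density at least $1/K$.*

The proof, in Appendix A.5, refines the branching argument of Teytaud and Gelly [18]. Once the multiplier is fixed, a blind ranking can be computed without knowing the optimum. Only the remaining rankings need to be counted.

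For convex penalties, Theorem 2 and (6) give a trade-off. Suppose that $R_t\le e^{-\kappa t+o(t)}$ and $\rho_t\le e^{\beta t+o(t)}$. Then, in a positive fraction of the iterations and on a fixed fraction of the search distribution, the implied multipliers have error at most $e^{-(\kappa-\beta)t+o(t)}$. With bounded conditioning, they must therefore attain the rate $\kappa$. If they stay away from $\gamma_{\rm opt}$, then $\beta\ge\kappa$.

*Example 1.* The event in Theorem 2 can have probability one. Let $f(x)=\frac12\|x-a\|^2$ and $g(x)=[x]_1$, with $[a]_1>0$, and take $P_t(z)=\gamma_tz$. Up to a constant,

$$h_t(X_t+\sigma_tu)=\tfrac12\|X_t+\gamma_te_1+\sigma_tu-a\|^2.$$

Keep $X_t$ on the boundary, and add the first coordinate of each accepted step to $\gamma_t$ instead of $X_t$. Then $X_t+\gamma_te_1$ follows an unconstrained ES on the sphere centered at $a=x_{\rm opt}+\gamma_{\rm opt}e_1$. With the $(1+1)$-ES under the parameter conditions of [7], the mean, the multiplier and the step-size all converge linearly.

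### 6.3 Stability Is Necessary for Linear Convergence

Now let $f$ be quadratic with positive-definite Hessian $H$, and let $g$ be affine. For Algorithm 2, it is shown in [5, Corollary 1] that

$$\Phi_t=(Y_t,\Gamma_t,\omega_t),\qquad Y_t=\frac{X_t-x_{\rm opt}}{\sigma_t},\qquad\Gamma_t=\frac{\gamma_t-\gamma_{\rm opt}}{\sigma_t},$$

is a homogeneous Markov chain. Each $\log_q\omega_t^i$ changes by $1$ or $-4$, and these are equal modulo $5$. For any fixed $\bar\omega\in(0,\infty)^m$, we can therefore take the state space

$$\mathcal X=\mathbb R^n\times\mathbb R^m\times\{(\bar\omega^iq^{j_i})_{i\le m}:j\in J\},\qquad J=\{j\in\mathbb Z^m:j_1\equiv\dots\equiv j_m\bmod5\}.$$

Recall that an irreducible chain is positive Harris-recurrent if it has an invariant probability $\pi$ and, from every state, almost surely visits each set of positive $\pi$-measure infinitely often.

**THEOREM 3.** *Consider Algorithm 2, with any parameters as in Section 5.2, on a strictly convex quadratic with $m\le n-2$ affine constraints satisfying (4). The following statements are equivalent.*

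*(a) For some initial state in $\mathcal X$, we have $\limsup_t\frac1t\ln r_t<0$ with positive probability.*

*(b) The chain $(\Phi_t)$ is positive Harris-recurrent on $\mathcal X$, and its invariant probability satisfies*

$${\rm CR}:=-\int E\big(\ln G(S_1)\mid\Phi_0=\phi\big)\,\pi(d\phi)>0.$$

*(c) There is ${\rm CR}>0$ such that, for every initial state in $\mathcal X$, almost surely*

$$\lim_{t\to\infty}\tfrac1t\ln\|X_t-x_{\rm opt}\|=\lim_{t\to\infty}\tfrac1t\ln\|\gamma_t-\gamma_{\rm opt}\|=\lim_{t\to\infty}\tfrac1t\ln\sigma_t=-{\rm CR}.$$

*The constants in (b) and (c) coincide.*

The implication from (b) to (c) was proved in [5, Theorem 3] under additional logarithmic moment assumptions. The main new implication is from (a) to (b), and its proof is in Appendix A.6. Corollary 1(i) supplies the recurrence that is usually obtained from a drift condition. Irreducibility is established through a deterministic control model, following the approach of [8, 15].

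## 7. DISCUSSION

For isotropic ESs with at least two free directions at the optimum, a linearly convergent penalty method must repeatedly reproduce the Lagrangian. When some multiplier is nonzero, no improvement of the step-size rule or the penalty schedule can make a quadratic penalty or a logarithmic barrier converge linearly. Theorem 2 leaves another possibility, which is to let the search distribution degenerate. This is consistent with methods that actively reduce the variance along the constraint normals [2].

Our necessary conditions concern a positive fraction of the iterations. They cannot hold for all iterations in these classes, because an algorithm may interleave useful iterations with idle ones. Theorem 3 gives a stronger conclusion for the algorithm of [5], since the whole multiplier sequence then converges at the rate of the mean. It does not decide for which parameters its equivalent statements hold.

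Optima at a vertex ($m=n$) are not covered, and $m=n-1$ is covered only by Theorem 2. Repair operators, unbounded resampling and penalties fitted to the objective values of the current population also lie outside our framework.

## APPENDIX

## A. PROOFS

### A.1 Two Lemmas

Let $B^+=B^\top(BB^\top)^{-1}$. Then $\Pi^\perp=B^+B$ is the orthogonal projection onto the span of the constraint normals, and $\Pi=I-\Pi^\perp$ is the orthogonal projection onto $\ker B$. Put

$$Q_t(z)=P_t(z)-\gamma_{\rm opt}^\top z,\qquad\text{so that}\qquad h_t=L+Q_t\circ g.$$

The *blind ranking* $\tilde\varsigma_{t+1}$ is the order of the values $Q_t(g(X_{t+1}^i))$, $0\le i\le\lambda$. Define

$$p_t=\Pr\nolimits_t(\varsigma_{t+1}\ne\tilde\varsigma_{t+1}).$$

The first lemma relates disagreement between the two rankings to near ties. A similar device is used in [13] to couple an ES with its quadratic model.

**LEMMA 1.** *For every $\delta>0$ there are $K$ and $\bar R>0$ such that every iteration with $p_t\ge\delta$ and $R_t\le\bar R$ is $K$-Lagrangian.*

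*Proof.* Write $x^i=X_{t+1}^i$. Choose $M\ge1$ such that $\Pr(\max_i\|U^i_{t+1}\|>M)\le\delta/2$. Outside this event, and for $\bar R$ small enough,

$$|L(x^i)-L(x^j)|\le\varepsilon:=2\Lambda M^2\sigma_tR_t\qquad\text{for all }i,j.$$

If the rankings also differ, some pair $i<j$ has finite penalties and satisfies

$$|Q_t(g(x^j))-Q_t(g(x^i))|\le\varepsilon.$$

There are $\lambda(\lambda+1)/2$ pairs, so one of them has this property with probability at least $\delta/(\lambda(\lambda+1))$. Given the past, $x^j$ is a candidate solution independent of $x^i$. The same lower bound thus holds for some fixed value $b$ of $Q_t(g(x^i))$. ∎

**LEMMA 2.** *Let $U\sim\mathcal N(0,I)$ and, for $s>0$, let*

$$\Psi_{x,s}(u)=\Pi u+B^+\frac{g(x+su)-g(x)}s.$$

*As $(x,s)\to(x_{\rm opt},0)$, the map $\Psi_{x,s}$ tends to the identity uniformly on compact sets, and the law of $\Psi_{x,s}(U)$ tends to $\mathcal N(0,I)$ in total variation. In particular, the total variation distance between the law of $g(x+sU)$ and $\mathcal N(g(x),s^2BB^\top)$ tends to zero.*

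*Proof.* We have $\Psi_{x,s}(0)=0$, and the derivative $\Pi+B^+Dg(x+su)$ tends to $I$ uniformly on each ball. On a fixed ball, $\Psi_{x,s}$ is therefore eventually a diffeomorphism onto its image, with Jacobian tending to one. By change of variables, the image of the Gaussian measure restricted to this ball has a density that converges to the Gaussian density uniformly on every smaller concentric ball. Letting the radius grow proves convergence in total variation. The last claim follows from $g(x+sU)=g(x)+sB\Psi_{x,s}(U)$. ∎

### A.2 Proof of Proposition 1

Let $b$ be as in Definition 3, let $\varepsilon=K\sigma_tR_t$, and let $D>0$. Since $Q_t$ is convex, the set $N_0$ where it is finite but not differentiable is Lebesgue-null. For $1\le i\le m$, let $N_i$ be the set of differentiability points $z$ with

$$|Q_t(z)-b|\le\varepsilon\qquad\text{and}\qquad|\partial_iQ_t(z)|>D.$$

On a line parallel to the $i$th axis, the slope of $Q_t$ is monotone. Hence it exceeds $D$ on one interval and is below $-D$ on another. The line therefore meets $N_i$ in a set of length at most $4\varepsilon/D$.

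Put $s=\sigma_t/\rho_t$. A candidate solution has the law of $x'+sU$, where $x'\sim\mathcal N(X_t,A_tA_t^\top-s^2I)$ is independent of $U$. As $R_t\to0$, we have $s\to0$ and $x'\to x_{\rm opt}$ in probability. Under $\mathcal N(g(x'),s^2BB^\top)$, each coordinate has conditional density at most $C/s$ given the others. Lemma 2 now gives

$$\Pr\nolimits_t\big(g(x)\in N_0\cup\dots\cup N_m\big)\le\frac{C\varepsilon}{Ds}+o(1)=\frac{CK\rho_tR_t}{D}+o(1),$$

where the $o(1)$ is uniform in $P_t$ and $\rho_t$.

Take $D=4CK^2\rho_tR_t$, and take $\bar R$ so small that the right-hand side is at most $1/(2K)$. By Definition 3, with probability at least $1/(2K)$ the gradient $\nabla Q_t(g(x))$ exists and has norm at most $\sqrt m\,D$. ∎

### A.3 Proof of Theorem 1

Let $k=n-m\ge2$, and choose $\eta\in(0,1]$ with $\eta\sqrt{\lambda m}\le\kappa/8$. Define

$$V(y)=\tfrac12\ln\big(\|\Pi y\|^2+\eta^2\|\Pi^\perp y\|^2\big).$$

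Then

$$\ln\|y\|+\ln\eta\le V(y)\le\ln\|y\|.\tag{7}$$

Almost surely $X_t\ne x_{\rm opt}$ for all $t$, because each nonzero $c\in\mathcal C$ produces a point with a density. Condition on $\mathcal F_t$ and write $y=X_t-x_{\rm opt}$ and $s=\sigma_t/r_t$. For $c\in\mathcal C$ and $u\in(\mathbb R^n)^\lambda$, set

$$D_c(u)=V\Big(y+\sigma_t\sum_i[c]_iu^i\Big)-V(y).$$

This function depends on $(y,\sigma_t)$ only through $y/\|y\|$ and $s$. We abbreviate $U=(U_{t+1}^1,\dots,U_{t+1}^\lambda)$.

**Step 1: moment bounds and extreme step-sizes.** We have $D_0=0$. Let $c\ne0$ and $a\ge0$. By (7) and projection onto $y$, the inequality $D_c(U)\le-a$ implies

$$\big|1+s\|c\|\,\zeta\big|\le e^{-a}/\eta$$

for a standard normal variable $\zeta$. On $[-\frac12,\frac12]$, a normal density with mean $1$ is at most $\frac12$, whatever its variance. Consequently

$$\Pr\nolimits_t(D_c(U)\le-a)\le e^{-a}/\eta\qquad\text{for }a\ge\ln(2/\eta).$$

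The variables $D_c(U)^-$ thus have uniformly bounded second moments.

They also tend to zero in probability, uniformly in $y/\|y\|$, both as $s\to0$ and as $s\to\infty$. The first limit follows from continuity of $V$ near the unit sphere. The second follows from the implication above with $a=0$. Hence there is $K_1\ge1$ such that

$$\sum_{c\in\mathcal C}E_tD_c(U)^-\le\kappa/2\qquad\text{if }s\notin[1/K_1,K_1].\tag{8}$$

Moreover, (7) gives $D_c(U)\le\ln(1/\eta)+\ln(1+s\|\sum_i[c]_iU^i\|)$. So there is $C_1$ such that

$$\sum_cE_t\big(D_c(U)^-\big)^2\le C_1^2\ \text{ for all }s,\qquad\sum_cE_tD_c(U)^2\le C_1^2\ \text{ for }s\le K_1.\tag{9}$$

**Step 2: selection from the normal components.** Let $c^*:(\mathbb R^n)^\lambda\to\mathcal C$ depend only on $(\Pi^\perp u^i)_i$. We claim that

$$E_tD_{c^*(U)}(U)\ge-\eta\sqrt{\lambda m}.\tag{10}$$

Condition also on $(\Pi^\perp U^i)_i$. This fixes

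$$a=\sigma_t\|c^*(U)\|\qquad\text{and}\qquad N=\Big(\sum_i\|\Pi^\perp U^i\|^2\Big)^{1/2}.$$

If $a=0$, the potential does not change. Otherwise the tangential displacement is $aZ$, with $Z$ standard Gaussian in $\ker B$. The normal displacement has norm at most $aN$, by the Cauchy–Schwarz inequality.

The function $\psi(v,b)=\frac12\ln(\|v\|^2+b^2)$ on $\ker B\times\mathbb R$ satisfies

$$|\partial_b\psi|\le\frac1{2\|v\|},\qquad\Delta_v\psi=\frac{(k-2)\|v\|^2+kb^2}{(\|v\|^2+b^2)^2}\ge0.$$

It is subharmonic in $v$, including for $b=0$ by a decreasing limit. By the first bound, the new potential is at least

$$\psi\big(\Pi y+aZ,\ \eta\|\Pi^\perp y\|\big)-\frac{\eta aN}{2\|\Pi y+aZ\|}.$$

The first term has expectation at least $V(y)$, by subharmonicity and rotational invariance of $Z$. A centered ball has at least the Gaussian measure of any of its translates, so

$$E\frac a{\|\Pi y+aZ\|}\le E\frac1{\|Z\|}\le\sqrt{\pi/2}<2.$$

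The conditional expected change of the potential is therefore at least $-\eta N$. Since $EN\le\sqrt{\lambda m}$, this proves (10).

**Step 3: the actual selection.** Suppose that $s\in[1/K_1,K_1]$. Let $\bar D_c$ be $D_c$ truncated to $[-M,M]$, where $M=16C_1^2/\kappa$. By (9), every random $c\in\mathcal C$ satisfies

$$E_t|D_c(U)-\bar D_c(U)|\le C_1^2/M=\kappa/16.\tag{11}$$

Let $\tilde c$ be the coefficient vector that the algorithm would select if it received $\tilde\varsigma_{t+1}$ in place of $\varsigma_{t+1}$. Then

$$E_t\bar D_{c_{t+1}}(U)\ge E_t\bar D_{\tilde c}(U)-2Mp_t.\tag{12}$$

Put $\tilde U^i=\Psi_{X_t,\sigma_t}(U^i)$. Given the past, $\tilde c$ depends only on the values $g(X_{t+1}^i)=g(X_t)+\sigma_tB\tilde U^i$. Hence $\tilde c=c^*(\tilde U)$ for a function $c^*$ as in Step 2. As $r_t\to0$,

$$E_t\bar D_{c^*(\tilde U)}(U)=E_t\bar D_{c^*(\tilde U)}(\tilde U)+o(1)=E_t\bar D_{c^*(U)}(U)+o(1).\tag{13}$$

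For the first equality, $\tilde U-U\to0$ in probability by Lemma 2. The finitely many functions $\bar D_c$ are bounded and jointly continuous in $(y/\|y\|,s,u)$, hence uniformly continuous on compact sets. The second equality follows from the total variation statement of Lemma 2. Both errors are uniform in $c^*$, and therefore in the penalty and the selection rule.

Choose $\bar r>0$ so that the total error in (13) is at most $\kappa/8$ when $r_t\le\bar r$. Set $\delta=\kappa/(16M)$. Combining (10)–(13) gives

$$E_tD_{c_{t+1}}(U)\ge-\kappa/2\qquad\text{if }r_t\le\bar r,\ s\in[1/K_1,K_1],\ p_t<\delta.\tag{14}$$

**Step 4: summation.** Let $T$ be the set of iterations with $\sigma_t/r_t\in[1/K_1,K_1]$ and $p_t\ge\delta$. Define

$$\xi_{t+1}=\begin{cases}D_{c_{t+1}}(U)&\text{if }\sigma_t/r_t\in[1/K_1,K_1],\\-D_{c_{t+1}}(U)^-&\text{otherwise.}\end{cases}$$

The increment of the potential is at least $\xi_{t+1}$, and $E_t\xi_{t+1}^2\le C_1^2$ by (9). By (8), (9) and (14),

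$$E_t\xi_{t+1}\ge-\kappa/2-C_1\mathbf 1_{\{t\in T\}}\qquad\text{whenever }r_t\le\bar r.$$

On $\mathcal E(\kappa)$, the condition $r_t\le\bar r$ holds eventually. The strong law for martingale differences with bounded second moments then gives, almost surely on this event,

$$-\kappa t+o(t)\ \ge\ V(X_t-x_{\rm opt})\ \ge\ -\kappa t/2-C_1|T\cap[0,t)|-o(t).$$

Thus $T$ has lower density at least $\kappa/(2C_1)$. Along $T$ we have $R_t\le(1+K_1)r_t\to0$, so Lemma 1 applies to all but finitely many of its elements. Enlarging $K$ completes the proof. ∎

### A.4 Proof of Corollary 1

Consider the iterations provided by Theorem 1, for large $t$. Along them $\sigma_t\to0$ and $R_t\le(K+1)\sigma_t$. By Proposition 1 there is $K'$ such that, with conditional probability at least $1/K'$,

$$|\partial_iP_t(g(x))-\gamma_{\rm opt}^i|\le K'\sigma_t\qquad\text{for all }i.\tag{15}$$

Put $\zeta_i=g_i(x)/\sigma_t$. By Lemma 2, its law is within $o(1)$ in total variation of a normal law with fixed positive variance and mean $g_i(X_t)/\sigma_t$. This mean is bounded because $r_t\le K\sigma_t$.

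(i) Here (15) reads

$$\big|(\gamma_t^i-\gamma_{\rm opt}^i)/\sigma_t+\omega_t^i\zeta_i\big|\le K'.$$

It confines $\zeta_i$ to an interval of length $2K'/\omega_t^i$ whose probability is at least $1/K'$. Hence $\omega_t^i$ is bounded by a constant. For a large constant $M$, we also have $\Pr_t(|\zeta_i|>M)<1/K'$. The interval therefore meets $[-M,M]$, which gives $|\gamma_t^i-\gamma_{\rm opt}^i|/\sigma_t\le K'+M\omega_t^i$.

(ii) The derivative in (15) is $0$ or $\omega_t^i$. If $\gamma_{\rm opt}^i\ne0$, the value $0$ is impossible for small $\sigma_t$. The claim follows from $\sigma_t\le Kr_t$.

(iii) Choose $i$ with $\gamma_{\rm opt}^i\ne0$. For $P_t\equiv0$ and for the death penalty, the derivative vanishes wherever it exists, which contradicts (15).

For the other penalties, $|\partial_iP_t(z)|$ is either zero or a multiple of $|[z]_i|^a$, with a fixed exponent $a\ne0$. Thus (15) confines $\ln|\zeta_i|$ to an interval of length $O(\sigma_t)$. For a normal variable with bounded mean and fixed variance, the logarithm of its absolute value has a uniformly bounded density. The probability of (15) therefore tends to zero, a contradiction. ∎

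### A.5 Proof of Theorem 2

The set $\mathcal M=\{x:g(x)=0,\ {\rm rank}\,Dg(x)=m\}$, if nonempty, is a $C^2$ manifold of dimension $n-m\ge1$. A pair $(x,\gamma)$ satisfies (4) for $f_\theta$ exactly when $x\in\mathcal M$ and

$$\theta=\Theta(x,\gamma):=\nabla f(x)+Dg(x)^\top\gamma.$$

The map $\Theta:\mathcal M\times\mathbb R^m\to\mathbb R^n$ is $C^1$ between manifolds of dimension $n$, so it maps null sets to null sets. It therefore suffices to prove the assertion for almost every $(x,\gamma)$, with $\theta=\Theta(x,\gamma)$ and $(x_{\rm opt},\gamma_{\rm opt})=(x,\gamma)$. Since $\mathcal E(\kappa)$ grows as $\kappa$ decreases, it also suffices to treat each rational $\kappa>0$ separately.

There are at most $\ell=(\lambda+1)^{\lambda+1}$ rankings. Choose $\delta\in(0,\frac12)$ so small that

$$-\delta\ln\delta-(1-\delta)\ln(1-\delta)+\delta\ln\ell\le\kappa/4.$$

Let $N_t$ be the number of $j\in\{1,\dots,t\}$ with $\varsigma_j\ne\tilde\varsigma_j$.

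Fix $\gamma$, the seed and all Gaussian vectors, and let $x$ vary. The rankings $\varsigma_1,\dots,\varsigma_j$ determine $X_j$, $A_j$ and $P_j$. They consequently determine $\tilde\varsigma_{j+1}$ without reference to $x$. By induction, $X_t$ is determined by the iterations at which the two rankings differ, together with the true rankings at those iterations. Over all $x$ for which $N_t\le\delta t$, the mean $X_t$ thus takes at most

$$\sum_{j\le\delta t}\binom tj\ell^j\le e^{\kappa t/4}$$

values.

Within a fixed compact subset of $\mathcal M$, a ball of radius $\varepsilon\le1$ has surface measure at most $C\varepsilon$. Hence the points $x$ of that subset with

$$N_t\le\delta t\qquad\text{and}\qquad\|X_t-x\|\le e^{-\kappa t/2}\tag{16}$$

have measure at most $Ce^{-\kappa t/4}$. These bounds are summable. By the Borel–Cantelli lemma and exhaustion by compact sets, almost every $x$ satisfies (16) for only finitely many $t$.

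Fubini's theorem now shows that, for almost every $(x,\gamma)$, almost surely on $\mathcal E(\kappa)$ we have $N_t>\delta t$ eventually. The martingale strong law gives $N_t=\sum_{j<t}p_j+o(t)$. Since $p_j\le1$, the set $\{j:p_j\ge\delta/2\}$ has lower density at least $\delta/2$. If also $\sigma_t\to0$, then $R_t\to0$, and Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 3

We use three results from [15]. A chain is Feller if its transition operator preserves bounded continuous functions. It is $\nu$-irreducible if every set of positive $\nu$-measure can be reached from every state with positive probability.

- **(M1)** If a Feller chain on a locally compact separable metric space has no invariant probability, then $\frac1t\sum_{j<t}\Pr(\Phi_j\in A)\to0$ for every compact $A$ and every initial state (Theorem 12.1.2).
- **(M2)** A $\nu$-irreducible chain with an invariant probability is positive Harris-recurrent on an absorbing set whose complement is $\nu$-null (Proposition 10.1.1 and Theorem 9.0.1).
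- **(M3)** For a positive Harris-recurrent chain, the time averages of a $\pi$-integrable function converge almost surely to its integral, from every initial state (Theorem 17.0.1).

Let $\nu$ be the product of Lebesgue measure and counting measure on $\mathcal X$. In this proof we measure $x$ from $x_{\rm opt}$ and $\gamma$ from $\gamma_{\rm opt}$. With $\Omega={\rm diag}(\omega)$, the fitness becomes, up to a constant,

$$h(x)=\tfrac12x^\top Hx+\gamma^\top Bx+\tfrac12(Bx)^\top\Omega Bx.$$

Fix a unit vector $e\in\ker B$. Along $e$, the constraints are constant and $h$ has second derivative $e^\top He>0$, whatever $\gamma$ and $\omega$ are.

**Step 1: regularity of the transitions.** From any state, the law of the step $S$ is equivalent to Lebesgue measure. Indeed, $S$ equals one of $\lambda!$ vectors with law $\mathcal N(0,\|w\|^2I)$, so its density is at most $\lambda!$ times that Gaussian density.

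Conversely, take $\sigma=1$ and any $v$ with $\nabla h(x+v)\ne0$. This excludes only one point. For small $\varepsilon>0$, the vectors

$$u^i=v+\varepsilon\Big(i-\sum_jjw_j\Big)\nabla h(x+v)$$

have weighted sum $v$ and strictly increasing values $h(x+u^i)$. The surjective linear map $u\mapsto\sum_iw_iu^i$ thus sends the open set of strictly ordered samples onto a set of full measure. Every set of positive measure therefore has positive probability.

Ties between samples have probability zero. So do equalities in either test of (5). For the first test, an equality is a polynomial equation with nonzero second derivative along $e$. For the second, it confines the step to at most two hyperplanes. Hence, at any given state, the next state is almost surely a continuous function of the current one. By dominated convergence, the chain is Feller.

**Step 2: two deterministic moves.** Prescribing successive means determines the controls $S_1,S_2,\dots$ and all other variables. Call such a path *strict* if all its steps are nonzero and if, for each $i$ and each step, either a test in (5) holds or both are strictly reversed. Near the controls of a strict path, the penalty decisions are constant and the final state is a smooth function of the controls.

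A *free move* consists of two steps,

$$x\ \to\ B^+z+\tau e\ \to\ \hat x.$$

For large $\tau$, the first test in (5) holds at both steps for every $i$. Thus $\omega$ is multiplied by $q^2$, and $\gamma$ becomes $\gamma+\Omega(z+qB\hat x)/d_\gamma$. By choosing $\hat x$ and $z$, we can reach any prescribed pair $(x,\gamma)$.

A *switch* on a set $I\subset\{1,\dots,m\}$ consists of three steps,

$$x\ \to\ B^+\mathbf 1+\tau e\ \to\ B^+z-\tau'e\ \to\ x.$$

Here $\mathbf 1=(1,\dots,1)^\top$, while $[z]_i=2+1/k_2$ for $i\in I$ and $[z]_i=1$ otherwise. For large $\tau$, we choose $\tau'>0$ so that the current fitness does not change in the middle step. This is possible, and $\tau'/\tau\to1$.

The first and last steps increase every penalty factor. In the middle step, the second test holds for $i\notin I$, and both tests are strictly reversed for $i\in I$. A switch therefore changes $\log_q\omega^i$ by $-2$ for $i\in I$ and by $3$ otherwise. It changes $\gamma$ by an amount that depends only on $I$, $\omega$ and $Bx$, and that is $O(\|\omega\|)$ for fixed $x$.

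Both moves are strict. Their step lengths can be bounded in terms of upper bounds on $\|x\|$, $\|\hat x\|$, $\|z\|$, $\|\gamma\|$ and $\|\omega\|$.

Finally, $N$ switches can change the $i$th exponent by $3N-5a_i$, for any integers $a_i\in[0,N]$. Taking $N$ large with $3N\equiv j_1\bmod5$ realizes any given change $j\in J$.

**Step 3: irreducibility.** Fix an initial state and a target $(\hat Y,\hat\Gamma,\hat\omega)\in\mathcal X$ such that no coordinate of $B\hat Y$ vanishes. We construct a strict path to this target.

Switches followed by a free move lead to the state $(0,0,q^{-2}\hat\omega)$. This normalized state does not depend on the step-size, so we may describe the rest of the path starting from any step-size we like.

Since $G(0)<1$, there are $\varepsilon>0$ and $\vartheta<1$ with $G(v)\le\vartheta$ for $\|v\|\le\varepsilon$. For a large integer $N$, continue as follows.

1. Make a free move to $(x,\gamma,\omega)=(\hat Y,\gamma',\hat\omega)$, with $\gamma'$ chosen below.
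2. Make $N$ switches on $I=\{1,\dots,m\}$. This gives $\omega=q^{-2N}\hat\omega$.
3. Make $2N$ steps, alternately $\varepsilon e$ and $-\varepsilon e$. The second test in (5) holds throughout, so we end with $x=\hat Y$ and $\omega=\hat\omega$.

The changes of $\gamma$ in phases 2 and 3 do not depend on $\gamma'$. Their norms are bounded by geometric series, uniformly in $N$. Choose $\gamma'$ so that the final value of $\gamma$ is $\hat\Gamma$. Then $\gamma$ and $\omega$ are bounded uniformly in $N$ during all three phases. By Step 2, all steps can be taken of length at most some $D$ independent of $N$.

It remains to make the final step-size equal to $1$. If $\|\Delta x\|\le\varepsilon\sigma'$, the equation

$$\sigma\,G(\Delta x/\sigma)=\sigma'$$

has a solution $\sigma\ge\sigma'/\vartheta$, by the intermediate value theorem. Start from the final value $1$ and solve backwards through phase 3. This gives a step-size of at least $\vartheta^{-2N}$. Once $\vartheta^{-2N}\ge D/\varepsilon$, we can continue backwards through phases 2 and 1. The resulting path is strict and ends at the target.

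Let $F_t$ map the open set of strict control sequences of length $t$ to their final states. We have shown that the images of these smooth maps cover $\nu$-almost all of $\mathcal X$. By Sard's theorem, almost every point is also a regular value of every $F_t$.

Given $A$ with $\nu(A)>0$, choose a density point of $A$ with both properties. Near one of its preimages, some $F_t$ is a submersion, so $F_t^{-1}(A)$ has positive Lebesgue measure. By Step 1, $\Pr(\Phi_t\in A)>0$. The chain is therefore $\nu$-irreducible.

**Step 4: absolute continuity after two steps.** Fix the initial state and one of the finitely many possible values of $\omega_1$. The map

$$(S_1,S_2)\mapsto(X_2,\gamma_2)/\sigma_2$$

is analytic on the connected set $(\mathbb R^n\setminus\{0\})^2$. The map $(S_1,S_2)\mapsto(X_1,X_2)$ is a local diffeomorphism, and $(X_1,X_2)\mapsto(X_2,\gamma_2)$ is affine and onto.

By adding a multiple of $e$ to $X_1$, we can reach $(X_2,\gamma_2)=0$ with both steps nonzero. At that point, division by $\sigma_2$ does not change the rank of the derivative. The analytic map thus has full rank at one point, and hence almost everywhere. Together with Step 1, this shows that the law of $\Phi_2$ is absolutely continuous with respect to $\nu$.

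**Step 5: the penalty factors do not collapse.** If $\omega^i$ decreases, both tests in (5) fail. Failure of the second gives

$$|g_i(X_{t+1})|\le(1+k_2)|g_i(X_{t+1})-g_i(X_t)|\le C\sigma_t\|S_{t+1}\|.$$

Failure of the first then gives

$$|h_t(X_{t+1})-h_t(X_t)|/\sigma_t^2\le C\omega_t^i\|S_{t+1}\|^2.$$

The left-hand side is the absolute value of a quadratic polynomial in $S_{t+1}$ whose second derivative along $e$ is $e^\top He$. On each line parallel to $e$, it is at most $a$ on a set of length at most $C\sqrt a$. The Gaussian bound of Step 1 therefore gives, for every $M>0$,

$$\Pr\nolimits_t(\omega_{t+1}^i<\omega_t^i)\le CM\sqrt{\omega_t^i}+C/M.$$

This probability tends to zero with $\omega_t^i$, uniformly in the other state variables. Since $q>1$, there are $\vartheta'<1$ and $C$ with

$$E_t(1/\omega_{t+1}^i)\le\vartheta'/\omega_t^i+C.$$

Hence $\sup_tE(1/\omega_t^i)<\infty$.

**Step 6: statement (a) implies positive Harris recurrence.** Under (a), $\Pr(\mathcal E(\kappa))>0$ for some $\kappa>0$. Apply Corollary 1(i), starting at time $1$ if $X_0$ is the optimum. By Fatou's lemma, there is $K$ with

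$$\liminf_{t\to\infty}\frac1t\sum_{j<t}\Pr\big(\|Y_j\|\le K,\ \|\Gamma_j\|\le K,\ \|\omega_j\|\le K\big)>0.$$

By Step 5 and Markov's inequality, this remains true after adding the condition $\min_i\omega_j^i\ge\delta$, for small $\delta>0$. The resulting subset of $\mathcal X$ is compact, so (M1) provides an invariant probability.

By Step 3 and (M2), the chain is positive Harris-recurrent on an absorbing set with $\nu$-null complement. By Step 4, it enters this set within two steps from every state, almost surely. It is therefore positive Harris-recurrent on $\mathcal X$.

**Step 7: the rates.** Suppose that the chain is positive Harris-recurrent. Define CR by the integral in (b), without assuming its sign.

The increments of $\ln\sigma_t$, $\ln\omega_t^i$ and $\ln(1+\|Y_t\|)$ are functions of $(\Phi_t,U_{t+1})$ with uniformly bounded conditional second moments. For the last sequence, this follows from $Y_{t+1}=(Y_t+S_{t+1})/G(S_{t+1})$, which bounds the absolute increment by

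$$\ln(1+\|S_{t+1}\|)+|\ln G(S_{t+1})|.$$

By (M3) and the martingale strong law, each of these sequences divided by $t$ converges almost surely. The limit for $\ln\sigma_t$ is $-{\rm CR}$. The other limits are zero, because the chain visits some compact set infinitely often. Consequently

$$\limsup_t\tfrac1t\ln r_t\le-{\rm CR}.$$

The Gaussian bound of Step 1 also gives, for $t\ge1$,

$$\Pr\nolimits_t\big(r_{t+1}\le\sigma_t/t^2\big)\le C/t^2,\qquad\Pr\nolimits_t\big(|\gamma_{t+1}^1|\le\omega_t^1\sigma_t/t^2\big)\le C/t^2.$$

By the Borel–Cantelli lemma, almost surely

$$\lim_t\tfrac1t\ln r_t=-{\rm CR},\qquad\liminf_t\tfrac1t\ln\|\gamma_t\|\ge-{\rm CR}.\tag{17}$$

Together with Step 6, the first limit shows that (a) implies (b).

If (b) holds, then

$$\|\gamma_{t+1}-\gamma_t\|\le C\|\omega_t\|r_{t+1}=e^{-{\rm CR}\,t+o(t)}.$$

Thus $\gamma_t$ converges. Its limit is zero in our centered coordinates, because $\sigma_t\to0$ and $\Gamma_t$ is bounded along a subsequence. Summing the increments gives $\|\gamma_t\|\le e^{-{\rm CR}\,t+o(t)}$. With (17), this proves (c). Finally, (c) immediately implies (a). ∎
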